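# EXACT FIXED POINTS OF BELIEF PROPAGATION ON POSETS WITH SMALL LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the junction posets of McEliece and Yildirim, one set of variables may label many unrelated elements. We ask how large the labels must be if poset belief propagation is to have a fixed point that gives the exact free energy and the exact marginal on the domain of each kernel. It turns out that treewidth imposes no limit. For every pairwise model over an alphabet of $q\ge3$ letters, and every compact range of positive kernels, one junction poset with at most *three* variables per label has such a fixed point throughout the range. Two variables do not suffice in general. For binary pairwise models five suffice, and for kernels of arity $r$ at most $\max(r,4)+1$ are needed. With three more variables per label, the fixed point can be made a local minimum of the Bethe-Kikuchi free energy. We do not claim that it is a global minimum, or that the algorithm converges to it.

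**1. Introduction.** McEliece and Yildirim [11] defined belief propagation on a partially ordered set (PBP), and asked for the best junction poset for a given problem. Their definition is generous. The elements containing any one variable must form a connected subposet, but nothing is required of the elements containing a pair of variables. Different parts of the poset may therefore hold different beliefs about the same pair, even at a fixed point. This looks like a defect, and [11] mentions stronger conditions that remove it. We ask whether it can be put to use: *can disagreeing beliefs about small sets of variables do the work of correct beliefs about large sets?*

Earlier work suggests that they cannot. Junction trees are exact [2], but their largest label exceeds the treewidth. For regions that are distinct sets ordered by inclusion, Pakzad and Anantharam [12] showed that the Kikuchi method is generically exact only when a junction tree would do as well. Exactness beyond this is known for special models [13], or after a series of corrections has been added [5]. Repeated regions occur in the transformations of Welling [15] and of Welling, Minka, and Teh [16], but those transformations preserve the fixed points.

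We show that they can. Over any compact range of positive kernels, every model has an exact fixed point on a junction poset whose label size depends only on the arity of the kernels. The posets also satisfy the region graph conditions of Yedidia, Freeman, and Weiss [17]. They depend on the alphabet and on the range, and they may be very large, so this is not an efficient general algorithm. For zero-field Ising models on planar graphs of bounded degree, however, polynomial size is enough.

The proof treats exactness as a problem of scissors congruence. It is modelled on Jessen's treatment of Dehn invariants [8], and on the connection between entropy and Kähler differentials found by Cathelineau [4] (see also [9]). In that theory the symbol $p\otimes\ln a$ is additive in $p$ by definition. Here additivity has to be derived from identities among beliefs on a few variables, and this is the main new step.

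The paper is organized as follows. Section 2 recalls the definitions. Section 3 reduces the problem to an equation in an abelian group. Sections 4 and 5 develop the rules of calculation in that group. Section 6 proves the main result, Section 7 shows that labels of size two are insufficient, and Section 8 lists open questions. (Appendix A proves the statement about local minima. Appendix B bounds the size of the poset.)

**2. Junction posets and exact fixed points.** *This section fixes the notation, which follows [11], and says what we mean by an exact fixed point.*

Let $A=\{0,\dots,q-1\}$ with $q\ge2$, and let $\mathcal R$ be a collection of nonempty subsets of $\{1,\dots,n\}$, each of size at most $r$. Positive kernels $a_R$ define
$$B(x)=\frac1Z\prod_{R\in\mathcal R}a_R(x_R),\qquad F=-\ln Z .$$
A subscript on a density denotes a marginal.

The overcounting numbers of a finite poset $P$ are determined by $\sum_{\rho\ge\sigma}\phi(\rho)=1$ for all $\sigma$. In a *junction poset for $\mathcal R$*, each element $\rho$ has a label $L(\rho)\subseteq\{1,\dots,n\}$ and a family $\mathcal R(\rho)\subseteq\mathcal R$ of subsets of its label, both increasing with $\rho$. For each $i$, the elements with $i\in L(\rho)$ must form a connected subposet whose overcounting numbers sum to 1. For each $R$, the overcounting numbers of the elements with $R\in\mathcal R(\rho)$ must sum to 1. Put $a_\rho=\prod_{R\in\mathcal R(\rho)}a_R$.

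Each edge $e$ of the Hasse diagram runs from $\operatorname{init}e$ down to $\operatorname{fin}e$ and carries a positive message $m_e(x_{\operatorname{fin}e})$. With $E(\rho)=\{e:\operatorname{init}e\not\le\rho,\ \operatorname{fin}e\le\rho\}$, the messages define normalized beliefs and a free energy:
$$b_\rho=\frac{a_\rho}{Z_\rho}\prod_{e\in E(\rho)}m_e,\qquad F_P=-\sum_\rho\phi(\rho)\ln Z_\rho. \tag{2.1}$$
A family of densities is *consistent* if $b_\sigma$ is a marginal of $b_\rho$ whenever $\sigma\le\rho$. The messages are a *fixed point* if their beliefs are consistent. Equivalently, the PBP update reproduces each message up to a constant factor.

The Bethe-Kikuchi (BK) free energy of a consistent family is
$$\widetilde F_P(b)=\sum_\rho\phi(\rho)\sum_{x_\rho}b_\rho\ln(b_\rho/a_\rho).$$
For each edge $e$ we have $\sum_{\rho:\,e\in E(\rho)}\phi(\rho)=0$. Hence, if $b$ comes from a fixed point, then $\sum_\rho\phi(\rho)\sum b'_\rho\ln(b_\rho/a_\rho)=F_P$ for every consistent $b'$. In particular $b$ is a stationary point of $\widetilde F_P$, with value $F_P$.

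DEFINITION. *A fixed point is* exact *if $F_P=F$ and each $b_\rho$ has marginal $B_R$ on every $R\in\mathcal R(\rho)$ and marginal $B_i$ on every $i\in L(\rho)$.*

The other joint marginals of the beliefs need not be those of $B$.

**3. Dissections.** *In this section we show that one formal identity among beliefs yields a poset with an exact fixed point for a whole family of kernels.*

Let the kernels depend on a parameter $\theta$ in a compact subset $\Theta$ of a Euclidean space. Let $\mathcal A$ be the smallest ring of continuous functions on $\Theta$ that contains 1 and the coordinates and is *closed under simple roots*. This means that a continuous $t$ belongs to $\mathcal A$ whenever some polynomial $\Pi$ over $\mathcal A$ has $\Pi(t)=0$ and $\Pi'(t)$ nowhere zero.

The ring $\mathcal A$ contains the rationals, the inverses of its nowhere vanishing elements, and the positive roots of its positive elements. Thus $\mathcal L=\{\ln t:t\in\mathcal A,\ t>0\}$ is a vector space over $\mathbb Q$. Inequalities are meant to hold throughout $\Theta$, and "small" refers to the supremum norm. We assume that the kernel entries are positive elements of $\mathcal A$, and we write $\mu_i=B_i$.

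Fix a label size $w\ge r$. From now on, a *belief on $S$*, where $|S|\le w$, is a positive density $\beta$ on $A^S$ with entries in $\mathcal A$ and one-variable marginals $\mu_i$. The belief on the empty set is written $\emptyset$.

Let $\mathcal G_0$ be the abelian group generated by symbols $\varepsilon_1,\dots,\varepsilon_n$ and $\langle\beta,h\rangle$, where $\beta$ is a belief on $S$ and $h:A^S\to\mathcal L$, subject to
$$\langle\beta,h+h'\rangle=\langle\beta,h\rangle+\langle\beta,h'\rangle,\qquad
\langle\beta,h\rangle=\langle\beta_T,h\rangle\ \text{ if $h$ depends only on }x_T. \tag{3.1}$$
Every $h$ is uniquely a sum of *pure parts* $h_T$, $T\subseteq S$, where $h_T$ depends only on $x_T$ and vanishes if $x_i=0$ for some $i\in T$. Rewriting $\langle\beta,h\rangle$ as $\sum_T\langle\beta_T,h_T\rangle$ and collecting terms gives a normal form that respects (3.1). So an equation in $\mathcal G_0$ can be verified using only the beliefs occurring in it and their marginals.

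For a belief on $S\neq\emptyset$, put
$$[\beta]=\langle\beta,\ln\beta\rangle+\sum_{i\in S}\varepsilon_i .$$
A *dissection* is an equation in $\mathcal G_0$, with finitely many nonzero integers $c_\beta$, of the form
$$\sum_\beta c_\beta[\beta]=\sum_{R\in\mathcal R}\langle B_R,\ln a_R\rangle-\langle\emptyset,\ln Z\rangle+\sum_{i=1}^n\varepsilon_i. \tag{3.2}$$

LEMMA 1. *A dissection yields a junction poset for $\mathcal R$, with labels of size at most $w$, that has an exact fixed point for every $\theta\in\Theta$.*

*Proof.* Let $Q$ be any finite set of beliefs on nonempty sets that contains the $\mu_i$ and those occurring in (3.2), and is closed under taking marginals. Order $Q$ by marginalization, and label each belief by its set of variables.

To *attach* a connected poset $T$ at $\beta\in Q$, give all its elements the label of $\beta$, and declare one maximal element of $T$ to lie above every $\sigma\le\beta$. The elements of $T$ keep their own overcounting numbers, whose sum we call $\chi(T)$. The number $\phi(\beta)$ drops by one, and the others are unchanged. Thus the total over $\beta$ and the elements attached at $\beta$ changes by $\chi(T)-1$.

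Suppose $T$ consists of two or more layers of sizes $n_1,n_2,\dots$, each an antichain lying entirely below the preceding one. By induction, $1-\chi(T)=\prod_j(1-n_j)$. Layers of sizes 2 and 3 therefore give either value $\chi(T)-1=\pm2^j$ with $O(j+1)$ elements. Attach such posets until the total at each $\beta$ is $c_\beta$. Finally attach at each $B_R$ a single element, which alone carries the kernel $a_R$. This changes no total.

Call the result $P$. Every element containing $i$ is connected to $\mu_i$ through such elements. Their overcounting numbers sum to 1, by the coefficient of $\varepsilon_i$ in (3.2). Each kernel sits at one maximal element. So $P$ is a junction poset for $\mathcal R$.

Fix $\theta$, and put $b_\rho=\beta(\theta)$ when $\rho$ is $\beta$ or is attached at $\beta$. This family is consistent and has the required marginals. Applying $\langle\beta,h\rangle\mapsto\sum_x\beta(x)h(x)$ and $\varepsilon_i\mapsto0$ to (3.2) gives $\widetilde F_P(b)=F$.

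It remains to find messages. Some $\phi(\rho)$ may vanish, so we argue directly, by Möbius inversion as in [14]. Write $\ln(b_\rho/a_\rho)=\sum_{\sigma\le\rho}g_\sigma(x_\sigma)$. Let $W$ be the quotient of $\bigoplus_\rho\mathbb R^{A^{L(\rho)}}$ in which constants are zero and a function placed at $\operatorname{fin}e$ is identified with the same function placed at $\operatorname{init}e$. In $W$,
$$\sum_\sigma g_\sigma=\sum_\sigma\sum_{\rho\ge\sigma}\phi(\rho)g_\sigma=\sum_\rho\phi(\rho)\ln(b_\rho/a_\rho)=0,$$
the last step being (3.2). Hence there are functions $\lambda_e(x_{\operatorname{fin}e})$ with
$$g_\sigma=\sum_{\operatorname{fin}e=\sigma}\lambda_e-\sum_{\operatorname{init}e=\sigma}\lambda_e+\text{const}.$$
Summing over $\sigma\le\rho$ gives (2.1) with $m_e=\exp\lambda_e$. ∎

Let $\mathcal G$ be the quotient of $\mathcal G_0$ by all the elements $[\beta]$. Our task is to prove that the right side of (3.2) vanishes in $\mathcal G$.

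**4. The relay identity.** *Here we use one spare variable to show that, in $\mathcal G$, the symbol $\langle\beta,h\rangle$ is affine in $\beta$ on suitable families of beliefs.*

Define
$$d=\begin{cases}1,&q\ge3,\\2,&q=2,\end{cases}\qquad k=\max(r,2d). \tag{4.1}$$
Take $w=k+1$ and assume $n\ge w$. Sections 4 and 5 use nothing about the model except that the $\mu_i$ are positive densities with entries in $\mathcal A$.

Two elementary facts will be used repeatedly. A subgroup of $\mathcal A$ or of $\mathcal L^m$ that contains all small elements is the whole group. A map $D$ that is additive on small elements has a unique additive extension, given by $D(t)=N\,D(t/N)$ for large $N$.

A *frame* is a pair of beliefs $(\alpha,\gamma)$ on disjoint sets $X,Y$ with $|X|,|Y|\ge d$ and $|X|+|Y|\le k$. Its *tables* are the beliefs on $X\cup Y$ with marginals $\alpha$ and $\gamma$. A table has rows $x\in A^X$ and columns $y\in A^Y$, at least three of each. A *move* is an array over $\mathcal A$ with zero row and column sums.

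If two tables differ by a sum of moves $u_1+\dots+u_m$, we can pass from one to the other through tables, by applying $u_1/N,\dots,u_m/N$ cyclically with $N$ large. We write $1_x$ for the indicator function of $x$.

Fix a table $\beta$, a row $x_0$ and a variable $i\notin X\cup Y$. Choose $\tau>0$ and $0<p(y)<1$ in $\mathcal A$, and put $g=1-p+\tau p$ and $p^*=\tau p/g$. Suppose that
$$\sum_{x\ne x_0}\sum_y\beta(x,y)p(y)+\sum_y\beta(x_0,y)p^*(y)=\mu_i(0). \tag{4.2}$$
Let $K(y,0)=p(y)$, and let $K(y,z)=(1-p(y))\mu_i(z)/(1-\mu_i(0))$ for $z\ne0$. Define
$$\hat\beta(x,y,z)=\beta(x,y)K(y,z)\left(\frac{\tau^{1_0(z)}}{g(y)}\right)^{1_{x_0}(x)} .$$
Summing over $z$ gives $\beta$, and by (4.2) the $z$-marginal is $\mu_i$. So $\hat\beta$ is a belief on $X\cup Y\cup\{i\}$. Expanding $[\hat\beta]-[\beta]=0$ gives the *relay identity*
$$\langle\beta,1_{x_0}\ln g\rangle=\langle\hat\beta_{X\cup i},1_{(x_0,0)}\ln\tau\rangle+\langle\hat\beta_{Y\cup i},\ln K\rangle+\varepsilon_i. \tag{4.3}$$

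LEMMA 2. *If tables $\beta,\beta'$ of a frame agree in row $x_0$, then $\langle\beta,1_{x_0}h\rangle=\langle\beta',1_{x_0}h\rangle$ for every $h:A^Y\to\mathcal L$. The same holds for columns.*

*Proof.* The vectors $v=1_{y_1}+1_{y_2}-2\cdot1_{y_3}$, with $y_1,y_2,y_3$ distinct, span the vectors of sum zero. So we may assume that
$$\beta'-\beta=t\,(1_x-1_{x'})\otimes v,\qquad x,x'\ne x_0 .$$
The functions $h$ for which the conclusion holds form a group $H$. It contains those that are constant in $y$, because $\beta_X=\beta'_X$.

Let $f:A^Y\to\mathcal A$ be close to 1, with $f(y_1)+f(y_2)=2f(y_3)$. We claim that $\ln f\in H$. Take $\tau=2$ and $p=cf-1$, so that $g=cf$. For each $\theta$, as $c$ runs from $1/\min f$ to $2/\max f$, the left side of (4.2) increases with positive derivative from nearly 0 to nearly 1. Thus (4.2) has a unique solution $c$ in the interior of this interval. It is a continuous simple root, so $c\in\mathcal A$.

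Use the same $p$ and $\tau$ for $\beta'$. Then
$$\hat\beta'-\hat\beta=t\,(1_x-1_{x'})\,v(y)K(y,z).$$
This array sums to zero over the rows. It also sums to zero over $y$, because $K(\cdot,z)$ is an affine function of $f$. So (4.2) holds for $\beta'$, and the right side of (4.3) is the same for both tables. This proves the claim.

Consequently $H$ contains every small $h$ that vanishes at $y_1,y_2,y_3$. Write functions supported on $\{y_1,y_2\}$ as pairs. For small $s$, the group $H$ contains $(\ln(1+s),\ln(1-s))$, and hence $(\ln(1-s^2),\ln(1-s^2))$.

Fix a small rational $s_0>0$. For small $\eta\in\mathcal L$, solving $1-s^2=e^\eta(1-s_0^2)$ shows that $(\eta,\eta)\in H$. Since $\ln(1+s)-\ln(1-s)$ can be any small element of $\mathcal L$, all small pairs lie in $H$. Together with the constants, this puts every small $h$ in $H$. ∎

LEMMA 3. *For each frame there are a biadditive map $\ell:\mathcal A\times\mathcal L\to\mathcal G$ and additive maps $\kappa_{xy}:\mathcal L\to\mathcal G$ such that all its tables satisfy*
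$$\langle\beta,h\rangle=\sum_{x,y}\Big(\ell\big(\beta(x,y),h(x,y)\big)+\kappa_{xy}\big(h(x,y)\big)\Big).$$

*Proof.* Fix $\eta\in\mathcal L$ and put $f_{xy}(\beta)=\langle\beta,\eta1_{(x,y)}\rangle$. Choose $x_*\ne x$ and $y_*\ne y$. Every move has the expansion
$$u=\sum_{x'\ne x_*,\ y'\ne y_*}u(x',y')\,(1_{x'}-1_{x_*})\otimes(1_{y'}-1_{y_*}).$$
If $u(x,y)=0$, each term vanishes on row $x$ or on column $y$. So by Lemma 2, $f_{xy}(\beta)$ depends only on the entry $\beta(x,y)$.

Fix $\beta$, and let $D_{xy}(t)$ be the change in $f_{xy}$ when this entry increases by a small $t$. The sum $\sum_yf_{xy}=\langle\alpha,\eta1_x\rangle$ is the same for all tables. Therefore, for distinct $y,y',y''$,
$$D_{xy}(t)+D_{xy'}(t')+D_{xy''}(-t-t')=0 .$$
Setting $t=0$ or $t'=0$ shows that $D_{xy}(t)=D_{xy'}(t)=-D_{xy''}(-t)$, and then the equation says that this map is additive. The same holds for columns. Thus $D_{xy}$ is one additive map $D$, independent of the cell.

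Here "small" depends only on a lower bound for the entries of $\beta$. By additivity, a small change of $\beta$ alters neither $D$ nor $f_{xy}(\beta)-D(\beta(x,y))$. Dividing the segment between two tables into many equal steps shows that both are independent of $\beta$. Call them $\ell(\cdot,\eta)$ and $\kappa_{xy}(\eta)$. They are additive in $\eta$ because $f_{xy}$ is. ∎

**5. Entropy and differentials.** *We now show that $\ell(c,\ln t)$ obeys the rules of the differential form $c\,dt/t$, and that it does not depend on the frame.*

For positive $t$ put $\psi(t)=\ell(t,\ln t)$. The next argument resembles the classical solution of sum-form equations for entropy [1].

LEMMA 4. *In every frame, the maps $\kappa_{xy}$ vanish, $\psi(s+t)=\psi(s)+\psi(t)$ for all positive $s,t\in\mathcal A$, and $\varepsilon_i=0$ for $i\in X\cup Y$.*

*Proof.* Call a map *affine near $t_0$* if, on a ball about $t_0$, it is a constant plus an additive map. Equivalently, its second differences at $t_0$ vanish for small increments.

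Let $\psi_{xy}(t)=\psi(t)+\kappa_{xy}(\ln t)$. Since $[\beta]=0$, the sum $\sum\psi_{xy}(\beta(x,y))$ is the same for all tables. Take its second difference along two small moves supported on $2\times2$ blocks that meet only in the cell $(x,y)$. This shows that $\psi_{xy}$ is affine near $t_0=\beta(x,y)$.

For a large integer $N$, the map
$$t\mapsto N\psi_{xy}((N+1)t)-(N+1)\psi_{xy}(Nt)=N(N+1)\,\ell\Big(t,\ln\frac{N+1}N\Big)-\kappa_{xy}(\ln t)+\text{const}$$
is therefore affine near $t_0/N$. Hence so is $\kappa_{xy}(\ln t)$, which means that
$$\kappa_{xy}\Big(\ln\frac{1+s+s'}{(1+s)(1+s')}\Big)=0$$
for small $s,s'$. The fraction equals $1-\frac s{1+s}\cdot\frac{s'}{1+s'}$. With $s'$ a fixed small nonzero rational, it takes every value near 1. So $\kappa_{xy}=0$, and $\psi$ is affine near $t_0$.

Next put $E_c(s)=\ell(c(1+s),\ln(1+s))$. For positive $c$,
$$\psi(c+cs)-\psi(c)=\ell(cs,\ln c)+E_c(s). \tag{5.1}$$
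So there is a $\delta>0$ such that $E_c(s+s')=E_c(s)+E_c(s')$ for $|s|,|s'|<\delta$ and all $c$ in a ball about $t_0$. Since $E_c$ is additive in $c$, this holds for all $c\in\mathcal A$, with the same $\delta$.

By (5.1), the second differences of $\psi$ at any positive $c$ now vanish for increments smaller than $\delta c$. Telescoping gives
$$\psi(c+t+t')-\psi(c+t)-\psi(c+t')+\psi(c)=0$$
for all positive $c,t,t'$. Thus $\psi(s+t)-\psi(s)-\psi(t)$ is independent of $s$, and by symmetry it is constant. Taking $s=t$ shows that this constant equals $\ell(2t,\ln2)$ for every positive $t$. It therefore equals twice itself, and is zero.

Finally, for $i\in X\cup Y$, Lemma 3 gives $\langle\mu_i,\ln\mu_i\rangle=\sum_z\psi(\mu_i(z))=\psi(1)=0$. Since $[\mu_i]=0$, we get $\varepsilon_i=0$. ∎

For positive $t$, write $c\,dt=\ell(ct,\ln t)$. When $c>0$ this equals $\psi(ct)-\ell(ct,\ln c)$, which is additive in $t$. By taking differences, $c\,dt$ is additive in $t$ for every $c$, and it extends biadditively to $\mathcal A\times\mathcal A$. The definition gives $c\,d1=0$ and $c\,d(st)=cs\,dt+ct\,ds$. In particular, for a positive integer $N$ and positive $t$,
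$$\ell(c,\ln N)=0,\qquad \ell(c,\ln(1+Nt))=\ell\Big(\frac{cNt}{1+Nt},\ln t\Big). \tag{5.2}$$

LEMMA 5. *All frames have the same map $\ell$.*

*Proof.* Take a frame $(\alpha,\gamma)$ on $X,Y$, with map $\ell$, and a variable $i\notin X\cup Y$. Let $I$ be any $d$-set that contains $i$ and is disjoint from $X$. Let $\pi_I$ be the product belief on $I$, and let $\ell'$ be the map of the frame $(\alpha,\pi_I)$. We first prove that $\ell=\ell'$.

After adjoining an independent variable if necessary, Lemmas 3 and 4 express the first term on the right of (4.3) through $\ell'$. In the same way they express the second term through the map $\ell''$ of a frame formed from $\gamma$ and a product belief.

Let $\tau>1$ be arbitrary in $\mathcal A$, and let $\beta=\alpha\otimes\gamma$. Choose distinct positive integers $N_y$, and take
$$p(y)=\frac{cN_y}{1+cN_y},\qquad\text{so that}\qquad p^*(y)=\frac{\tau cN_y}{1+\tau cN_y},\quad g(y)=\frac{1+\tau cN_y}{1+cN_y}.$$
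As before, (4.2) determines a positive $c\in\mathcal A$.

At each $\theta$, the vectors $1,p,p^*$ are linearly independent on any three columns. Indeed, clearing denominators in a relation gives a quadratic in $N_y$ with three roots. The relation would then hold identically, which is impossible because the poles $-1/c$ and $-1/(\tau c)$ differ. So there is $v:A^Y\to\mathcal A$ with
$$\sum v=0,\qquad\sum vp=\sum vp^*=1 .$$
For $x_1\ne x_0$ and small $t$, the table $\beta+t(1_{x_0}-1_{x_1})\otimes v$ also satisfies (4.2). We compare the two instances of (4.3).

By (5.2), the left side changes by
$$\sum_y\ell(tv(y),\ln g(y))=\ell\Big(t\sum vp^*,\ln\tau c\Big)-\ell\Big(t\sum vp,\ln c\Big)=\ell(t,\ln\tau).$$
The first term on the right changes by $\ell'(t,\ln\tau)$.

The second term does not change. For $\ln K(y,z)$ is the sum of a function of $y$, a function of $z$, and $1_0(z)\ln N_y$. The first two are paired with the fixed marginals $\gamma$ and $\mu_i$, and the third contributes zero by (5.2) for $\ell''$.

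Thus $\ell(t,\ln\tau)=\ell'(t,\ln\tau)$ for small $t$, and hence for all $t$. The elements $\ln\tau$ generate $\mathcal L$, so $\ell=\ell'$.

Applying this to each side in turn, we may replace any frame by one of the form $(\pi_I,\pi_J)$, with $I,J$ disjoint $d$-sets. These frames are the edges of the Kneser graph, and we have shown that edges with a common vertex have the same map. The graph is connected because $n\ge2d+1$. ∎

**6. Existence of exact fixed points.** *This section completes the proof of the main result and states two refinements.*

Any belief on at most $k$ variables can be extended by independent variables to a table of some frame. By Lemmas 3–5, it therefore satisfies
$$\langle\beta,h\rangle=\sum_x\ell(\beta(x),h(x)),$$
with one map $\ell$ throughout. Also, every $\varepsilon_i$ is zero in $\mathcal G$.

The density $B$ may involve too many variables to be a belief, but its entries are legitimate arguments of $\ell$. So in $\mathcal G$ the right side of (3.2) is
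$$\sum_{x\in A^n}\ell\Big(B(x),\sum_R\ln a_R(x_R)-\ln Z\Big)=\sum_{x\in A^n}\psi(B(x))=\psi(1)=0 .$$
A dissection therefore exists, and Lemma 1 applies. We assumed $n\ge k+1$; for smaller $n$, a poset with one element will do. Taking the kernel entries themselves as the coordinates of $\Theta$, we have proved the following.

THEOREM 1. *Let $\mathcal R$, $q$ and $M>1$ be given, and define $k$ by (4.1). There is a junction poset for $\mathcal R$, with at most $k+1$ variables in each label, on which PBP has an exact fixed point for every choice of kernels with entries in $[1/M,M]$. For pairwise models the bound is 3 when $q\ge3$, and 5 when $q=2$.*

This fixed point may be a saddle of the BK free energy. Slightly larger labels remove that possibility.

THEOREM 2. *If labels of $k+4$ variables are allowed in Theorem 1, the poset can be chosen so that, for each such choice of kernels, the exact fixed point is a local minimum (not necessarily strict) of $\widetilde F_P$ among consistent families.*

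*Proof.* See Appendix A. ∎

The size of the poset can be bounded by the arithmetic complexity of $Z$.

THEOREM 3. *Fix $q,r,M$ and $\Delta$. Suppose that each variable lies in at most $\Delta$ sets of $\mathcal R$, and that each kernel entry is either 1 or one of the parameters $\theta_j\in[1/M,M]$. Suppose that $Z(\theta)$ is computed from 1 and the $\theta_j$ by at most $s$ operations $+,-,\times$, where $s\ge n$ and all intermediate values are at most $2^s$ in absolute value. Then some junction poset with $s^{O(1)}$ elements and labels of size at most $k+1$ has an exact fixed point for every such $\theta$.*

*Proof.* See Appendix B. ∎

For example, consider the zero-field Ising model on a connected planar graph of bounded degree, with kernel $\theta_e\in[1/M,M]$ for unequal spins and 1 for equal spins. Then $Z$ is twice a Pfaffian of order $O(n)$ with entries $0,\pm1,\pm\theta_e$ [7]. Pfaffians have algebraic branching programs of polynomial size [10], so Theorem 3 applies with $s=n^{O(1)}$. The exact solution of this model is thus a PBP fixed point on a poset of polynomial size with at most five spins per label. On the square grid, a junction tree needs labels of at least $\sqrt n$ spins.

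**7. Labels of size two.** *In this short section we show that the bound 3 in Theorem 1 cannot be lowered.*

THEOREM 4. *Let $\mathcal R=\{\{1,2\},\{1,3\},\{2,3\}\}$, $q\ge2$ and $M>1$. No junction poset for $\mathcal R$ with labels of size at most 2 has a fixed point with $F_P=F$ for every choice of kernels with entries in $[1/M,M]$.*

*Proof.* Suppose that $P$ does. Being a fixed point with $\prod Z_\rho^{\phi(\rho)}=Z$ is a semialgebraic condition on kernels and messages. By semialgebraic choice and cell decomposition [6], such a fixed point can be chosen differentiably on a dense open set $U$ of kernels. Remove from $U$ the kernels for which $a_{12}$ has rank one.

Let $C$ range over the connected components of the set of elements labelled $\{1,2\}$. Write $b_C$ for the common belief on $C$ and $\chi_C$ for the sum of $\phi$ over $C$. Write $\nu_C$ for the sum of $\phi$ over the elements of $C$ that carry $a_{12}$, so that $\sum\nu_C=1$. Differentiating $\widetilde F_P(b)=F$ with respect to $\ln a_{12}$, and using stationarity, gives
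$$B_{12}=\sum_C\nu_Cb_C . \tag{7.1}$$
By connectivity, all the $b_C$ have the same one-variable marginals, which must then be $B_1$ and $B_2$.

We may vary a single $b_C$ while preserving these marginals. So by stationarity, $\chi_C\ln b_C-\nu_C\ln a_{12}$ is a function of $x_1$ plus a function of $x_2$. If $\nu_C\ne0$, it follows that $\chi_C\neq0$, and that the cross-ratios of $b_C$ are those of $a_{12}$ raised to the power $\nu_C/\chi_C$.

Now let the kernels tend, within $U$, to the point where $a_{12}\equiv1$, and where $a_{13}$ and $a_{23}$ equal $M$ on the diagonal and 1 elsewhere. These cross-ratios tend to 1, so $b_C\to B_1\otimes B_2$ whenever $\nu_C\ne0$. By (7.1), $B_{12}$ has rank one at the limit. But there it is proportional to the invertible matrix $a_{13}a_{23}^T$. ∎

**8. Summary and conclusions.** The freedom to repeat a label in unrelated parts of a junction poset changes what its fixed points can express. Over a compact range of positive kernels, labels of bounded size are enough for an exact fixed point, and even for an exact local minimum of the BK free energy, whatever the treewidth. These are existence results. The fixed point is described in terms of the true marginals, and we have given no way to reach it from uniform messages.

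Several questions remain.

• Do labels of size 3 or 4 suffice for binary pairwise models?

• Can one poset with bounded labels have an exact fixed point for all positive kernels?

• Over a compact range of kernels, can the exact fixed point be made a global minimum, or an attractor of PBP?

## APPENDIX

**A. Proof of Theorem 2.** *We add conditional mutual informations that vanish at the exact fixed point, and show that they control every direction in which the free energy could decrease.*

Take $w=k+4$. We may assume $n\ge w$, since otherwise a one-element poset will do. Let $\Theta$ be a box of positive kernels containing the given box in its interior. Take a dissection from Section 6, which uses a set $Q$ of beliefs on at most $k+1$ variables. Fix $\theta_0$ in the given box.

For every belief $\beta$, introduce an array $\tilde\beta$ of real unknowns. Consider the germs, at the point $\tilde\beta=\beta(\theta_0)$, of analytic functions of finitely many unknowns. Let $\mathcal O$ be this ring modulo the normalization and marginalization equations and the equations
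$$\tilde\beta_{UVW}=\tilde\beta_{UW}\tilde\beta_{VW}/\tilde\beta_W \tag{A.1}$$
for every conditional independence that $\beta$ satisfies throughout $\Theta$. Here $W$ may be empty. An element of $\mathcal O$ has a *value* at the base point, and it is a unit if this value is nonzero.

The next lemma recovers arithmetic from conditional independence, in the spirit of von Staudt's constructions (compare [3]).

LEMMA 6. *There is a ring homomorphism $\sigma:\mathcal A\to\mathcal O$ such that $\sigma(t)$ has value $t(\theta_0)$, and $\tilde\alpha(x)=\sigma(\alpha(x))$ for every belief $\alpha$ on at most $k+1$ variables.*

*Proof.* By marginalization, it is enough to treat beliefs $\alpha$ on sets $X$ with $2\le|X|\le k+1$. Write $\mathrm E$ and $\tilde{\mathrm E}$ for expectation under $\alpha$ and $\tilde\alpha$, and let $\zeta=1_0-1_1$ on $A$.

Let $f:A^X\to\mathcal A$ be small, with $\mathrm Ef=0$, and let $i\notin X$. The *probe* $(f,i)$ is the belief $\beta(x,z)=\alpha(x)(\mu_i(z)+f(x)\zeta(z))$. Put
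$$f^i(x)=\tilde\beta(x,0)/\tilde\alpha(x)-\tilde\mu_i(0),$$
so that $\tilde{\mathrm E}f^i=0$. Up to three probes at distinct variables can be combined into one belief, in which they are conditionally independent given $x$.

For two probes $(f,i)$ and $(g,j)$, the marginal on $\{i,j\}$ is $\mu_i\otimes\mu_j+\mathrm E[fg]\,\zeta\otimes\zeta$. By (A.1),
$$\tilde{\mathrm E}[f^ig^j]=s_{ij}(\mathrm E[fg]), \tag{A.2}$$
where $s_{ij}(t)$ is the covariance of the events $z_i=0$ and $z_j=0$ under the array of unknowns belonging to $\mu_i\otimes\mu_j+t\,\zeta\otimes\zeta$. The function $s=s_{ij}$ does not depend on $\alpha$. We have $s(0)=0$, and $s(t)$ has value $t(\theta_0)$.

Fix a state $x_*$, and put
$$f_x=1_x-\alpha(x),\qquad g_x=1_x/\alpha(x)-1_{x_*}/\alpha(x_*).$$
Then $\mathrm E[f_xg_y]=\delta_{xy}$ for $x,y\ne x_*$. Take a small positive rational $e$. By (A.2), the families $(ef_x)^i$ and $(eg_y)^j$ pair to the unit $s(e^2)$ times the identity matrix. So both are bases of the free $\mathcal O$-module of functions with $\tilde{\mathrm E}=0$, and
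$$f^i=s(e^2)^{-1}\sum_{x\ne x_*}s(e\,\mathrm E[fg_x])\,(ef_x)^i . \tag{A.3}$$
Pair this with $g^j$, taking $f=e(tf_x+t'f_y)$ and $g=e(ug_x+u'g_y)$ with $x,y,x_*$ distinct. Writing $\sigma(t)=s(e^2t)/s(e^2)$, we obtain
$$\sigma(tu+t'u')=\sigma(t)\sigma(u)+\sigma(t')\sigma(u')\qquad(|t|,|t'|,|u|,|u'|\le1).$$
Thus $\sigma$ extends to a ring homomorphism, and near zero $s_{ij}$ is a unit times $\sigma$. In particular $\sigma$ is determined by $s_{ij}$.

By (A.3), the map $f\mapsto f^i$ extends additively to all centered $f$, with $(tf)^i=\sigma(t)f^i$. This formula does not involve $j$. Applying it to a belief on two variables outside $\{i,j,j'\}$ shows that $s_{ij}$ and $s_{ij'}$ give the same $\sigma$. Since $s_{ij}=s_{ji}$, there is just one $\sigma$.

Now fix any state $x$, choose $x_*\ne x$, and let $y\ne x,x_*$. Combine the probes $(ef_x,i)$, $(ef_x,j)$ and $(eg_y,l)$. Since $g_y$ is orthogonal to $1$, $f_x$ and $f_x^2$, the variable $l$ is independent of the pair $i,j$. Equations (A.1) and (A.2) give
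$$\tilde{\mathrm E}[f_x^if_x^jg_y^l]=0 .$$
A function orthogonal to all these $g_y^l$ lies in $\mathcal O+\mathcal Of_x^i$. This applies to $f_x^j$, which is therefore a unit times $f_x^i$. It also applies to $f_x^if_x^j$. Hence $\xi=f_x^i$ satisfies $\xi^2=u\xi+v$ with $u,v\in\mathcal O$, where $u$ has the value of $1-2\alpha(x)$ at $\theta_0$.

For any $y,y'\ne x$, it follows that
$$(\xi(y)-\xi(y'))(\xi(y)+\xi(y')-u)=0 .$$
The second factor has value $-1$, so $\xi(y)=\xi(y')$. Thus $f_x^i$ is a unit times $1_x-\tilde\alpha(x)$. Since $\sum_xf_x=0$, this unit does not depend on $x$.

For $x\ne y$, equation (A.2) now says that $\tilde\alpha(x)\tilde\alpha(y)$ is a fixed unit times $\sigma(\alpha(x))\sigma(\alpha(y))$. There are at least three states, so $\tilde\alpha(x)/\sigma(\alpha(x))$ is independent of $x$. By normalization it is 1. ∎

Let $\theta'$ be a tuple of analytic germs representing the images of the coordinates under $\sigma$. Elements of $\mathcal A$ are analytic near $\theta_0$, by the implicit function theorem. We claim that $\sigma(t)=t(\theta')$ in $\mathcal O$.

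The elements $t$ for which this holds form a ring containing the coordinates. This ring is closed under simple roots. Indeed, if $u=\sigma(t)$ and $v=t(\theta')$ are roots of the same $\Pi$ and share a value that is a simple root, then $\Pi(u)-\Pi(v)$ is $u-v$ times a unit. This proves the claim.

So $\tilde\beta=\beta(\theta')$ in $\mathcal O$ for all $\beta\in Q$. These finitely many identities use finitely many equations (A.1). Let $J$ be the sum of the corresponding conditional mutual informations of the arrays $\tilde\beta$. By Pinsker's inequality, consistent arrays near the base point satisfy
$$\sum_{\beta\in Q}\|\tilde\beta-\beta(\theta')\|^2\le CJ . \tag{A.4}$$

On the poset of Lemma 1, a consistent family is the same thing as a consistent set of arrays $\tilde\beta$. For the kernels $\theta$, its BK free energy is
$$\Phi_\theta=\sum_\beta c_\beta\sum\tilde\beta\ln\tilde\beta-\sum_R\sum\tilde B_R\ln a_R(\theta).$$
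Let $\Gamma=\ln(B(\theta')/B(\theta))$. Its pure parts $\Gamma_T$ vanish unless $T$ is empty or lies in some $R$. Applying $\langle\beta,h\rangle\mapsto\sum\tilde\beta\,h(\theta')$ to (3.2) gives
$$\Phi_\theta-F(\theta)=\sum_\beta c_\beta D(\tilde\beta\,\|\,\beta(\theta'))+\sum_T\sum_{x_T}\tilde B_T\Gamma_T ,$$
where $D$ is relative entropy.

The first sum is $O(J)$, by (A.4). Replacing $\tilde B_T$ by $B_T(\theta')$ changes the second sum by $O(\sqrt J\,\|\Gamma\|)$ and turns it into $D(B(\theta')\,\|\,B(\theta))$. By compactness and Pinsker's inequality, this is at least a positive constant times $\|\Gamma\|^2$. Completing the square, we find a constant $C'$ such that
$$\Phi_\theta-F(\theta)\ge-C'J \tag{A.5}$$
for all $\theta\in\Theta$ and all consistent arrays near the base point.

Finitely many such neighborhoods cover the exact families belonging to the given box. Let $J^*$ be the sum of their functions $J$, and let $N$ be an integer exceeding their constants $C'$.

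For each conditional independence used, (3.1) gives
$$[\beta_{UVW}]+[\beta_W]-[\beta_{UW}]-[\beta_{VW}]=0\quad\text{in }\mathcal G_0,$$
with $[\emptyset]$ read as 0. Adding $N$ times these equations to (3.2) gives another dissection. Apply Lemma 1 to it, enlarging $Q$ to contain every belief used above. The new BK free energy is $\Phi_\theta+NJ^*$. It equals $F(\theta)$ at the exact fixed point, and by (A.5) it is at least $F(\theta)$ nearby. ∎

**B. Proof of Theorem 3.** *We replace the sum over $A^n$ in Section 6 by differentiation of the circuit, and count the beliefs used.*

Constants may depend on $q,r,M,\Delta$, and we again assume $n\ge k+1$. The conditional probability of any letter at one variable, given all the others, is at least $1/(qM^{2\Delta})$. So the entries of the $\mu_i$ and the $B_R$ are bounded below by a positive constant.

Say that an equation between elements of $\mathcal G_0$ has *cost* at most $C$ if their difference is a sum of at most $C$ terms $\pm2^j[\beta]$ with $0\le j\le C$. Suppose that the vanishing of the right side of (3.2) has cost $C$. Then the set $Q$ in Lemma 1 can be taken to have $O(C+n)$ elements. Its chains have bounded length, so its overcounting numbers are polynomially bounded. Attaching posets according to binary expansions gives $|P|=(C+n)^{O(1)}$. It is therefore enough to achieve cost $s^{O(1)}$.

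We use a substitution principle. Consider an equation supplied by Sections 4 and 5 that involves a bounded number of variables. Suppose that its data, including the relevant $\mu_i$, stay in a fixed compact set $\Theta^*$ on which all densities and all arguments of logarithms are positive. Prove the equation once, with $\Theta^*$ as parameter space. Composition with the data map $\Theta\to\Theta^*$ carries the ring of $\Theta^*$ into $\mathcal A$, and beliefs to beliefs. So *every instance of the equation has cost $O(1)$*.

Fix a product table $\pi$ on $2d$ variables, a $2\times2$ move $u$ with entries $\pm1$ and $u(0,0)=1$, and a large constant integer $N_0$. For $|t|\le1$, represent $\ell(t,\eta)$ in $\mathcal G_0$ by
$$\Lambda(t,\eta)=N_0\big(\langle\pi+tu/N_0,\ \eta1_{(0,0)}\rangle-\langle\pi,\eta1_{(0,0)}\rangle\big).$$
For larger $t$, use $2^j\Lambda(2^{-j}t,\eta)$ with $j$ minimal. This expression is additive in $\eta$ at no cost. Represent $c\,dt$ by $\Lambda(c(1+t),\ln(1+t))$ when $|t|\le\frac12$, and otherwise by $(2^jc)\,d(2^{-j}t)$ with $j$ minimal.

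By the substitution principle, each of the following costs $O(1)$:

1. the equations $\varepsilon_i=0$ and $\langle B_R,\ln a_R\rangle=\sum_{x_R}\Lambda(B_R,\ln a_R)$;
2. the equation $\langle\emptyset,\eta\rangle=\Lambda(1,\eta)$, the additivity of $\Lambda$ in its first argument, and the sum and product rules for $d$, when the variable arguments are at most $\frac14$ in absolute value.

By repeated halving, the rules in item 2 cost $s^{O(1)}$ for arguments bounded by $2^{s^{O(1)}}$. So does $c\,d1=0$, which follows from the product rule. So does $\Lambda(ct,\ln t)=c\,dt$ for $t=Z$ or $t=\theta_j$. For this last equation, note that $|\ln t|=O(n)$, take square roots until the result is within $\frac12$ of 1, and apply the product rule.

Start now from $\langle\emptyset,\ln Z\rangle=Z^{-1}dZ$. Apply the sum and product rules to the operations of the circuit in reverse order, collecting coefficients after each step. There are $O(s)$ steps, and the coefficients stay below $2^{O(s^2)}$ in absolute value. At polynomial cost we reach
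$$\langle\emptyset,\ln Z\rangle=\sum_j\Lambda\Big(\frac{\theta_j}{Z}\frac{\partial Z}{\partial\theta_j},\ \ln\theta_j\Big).$$
The first argument on the right is the sum of the $B_R(x_R)$ over the entries with $a_R(x_R)=\theta_j$. Entries equal to 1 contribute nothing. Additivity and item 1 therefore complete a dissection of cost $s^{O(1)}$. ∎

## REFERENCES

[1] J. Aczél and Z. Daróczy, *On Measures of Information and Their Characterizations*. New York: Academic Press, 1975.

[2] S.M. Aji and R.J. McEliece, "The generalized distributive law," *IEEE Trans. Inform. Theory*, **46**: 325–343 (2000).

[3] T. Boege, *The Gaussian Conditional Independence Inference Problem*. Ph.D. thesis, Magdeburg, 2022.

[4] J.-L. Cathelineau, "Sur l'homologie de $SL_2$ à coefficients dans l'action adjointe," *Math. Scand.*, **63**: 51–86 (1988).

[5] M. Chertkov and V.Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009 (2006).

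[6] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press, 1998, Chapters 6 and 7.

[7] M.E. Fisher, "On the dimer solution of planar Ising models," *J. Math. Phys.*, **7**: 1776–1781 (1966).

[8] B. Jessen, "The algebra of polyhedra and the Dehn–Sydler theorem," *Math. Scand.*, **22**: 241–256 (1968).

[9] M. Kontsevich, "The $1\frac12$-logarithm," appendix to P. Elbaz-Vincent and H. Gangl, "On poly(ana)logs I," *Compositio Math.*, **130** (2002).

[10] M. Mahajan, P.R. Subramanya, and V. Vinay, "The combinatorial approach yields an NC algorithm for computing Pfaffians," *Discrete Appl. Math.*, **143**: 1–16 (2004).

[11] R.J. McEliece and M. Yildirim, "Belief propagation on partially ordered sets," in *Mathematical Systems Theory in Biology, Communications, Computation, and Finance*. New York: Springer, 2003.

[12] P. Pakzad and V. Anantharam, "Estimation and marginalization using the Kikuchi approximation methods," *Neural Computation*, **17**: 1836–1873 (2005).

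[13] A. Pelizzola, "Cluster variation method in statistical physics and probabilistic graphical models," *J. Phys. A*, **38**: R309–R339 (2005).

[14] O. Peltre, "Message-passing algorithms and homology," arXiv:2009.11631 (2020).

[15] M. Welling, "On the choice of regions for generalized belief propagation," *Proc. Conf. Uncertainty in Artificial Intelligence*, 2004.

[16] M. Welling, T.P. Minka, and Y.W. Teh, "Structured region graphs: morphing EP into GBP," *Proc. Conf. Uncertainty in Artificial Intelligence*, 2005.

[17] J.S. Yedidia, W.T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inform. Theory*, **51**: 2282–2312 (2005).
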